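# The Computational Price of Robustness in Geometric Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a latent correspondence between two correlated dot-product graphs, generated by $n$ Gaussian points in $\mathbb R^d$, after an adversary has tampered with both. The correlation is any constant in $(0,1)$, and $d\ge C\log n$. We give an algorithm that tolerates arbitrary changes to a constant fraction of all edges and runs in time $n^{O(\kappa)}$, where $\kappa=\lceil \log n/\log(d/\log n)\rceil$. This is polynomial when $d\ge n^{\Omega(1)}$.

When $d=n^{o(1)}$, we find a transition at $\sqrt n$ corrupted points. With $n^{1/2-\gamma}$ of them, matching takes polynomial time. With $n^{1/2+\gamma}$, an adversary can hide the correlation from all polynomials of degree $c(\log n/\log d)^2$ and from Hermite subgraph counts of treewidth $c\log n/\log d$. The adversary erases the low-order empirical moments of a Gaussian sample while changing few points and keeping the sample exactly Gaussian. To our knowledge, this is the first evidence that robustness has a superpolynomial computational cost in a random graph matching model.

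## 1 Introduction

This paper concerns the matching of two random graphs whose edges come from a latent geometry and have been partly rewritten by an adversary. We use the Gaussian model of [WWXY22, GL24, EGMM24, NSX26].

**Definition 1.1 (Correlated geometric model).** Let $(x_i,y_i)_{i\le n}$ be i.i.d. jointly Gaussian pairs with $x_i,y_i\sim\mathcal N(0,I_d)$ and $\mathbb E[x_iy_i^\top]=\rho I_d$. Independently, draw a uniform permutation $\pi_*$ and a Haar orthogonal matrix $Q_*$. The point clouds $X,Y\in\mathbb R^{n\times d}$ have rows $X_i=x_i$ and $Y_{\pi_*(i)}=Q_*y_i$. The weighted graphs $A,B$ have zero diagonal and
$$A_{ij}=\langle X_i,X_j\rangle/\sqrt d,\qquad B_{ij}=\langle Y_i,Y_j\rangle/\sqrt d\qquad(i\ne j).$$

Recovering $\pi_*$ is also called Procrustes matching. The natural estimator solves the quadratic assignment problem
$$\max\{\langle A,\Pi B\Pi^\top\rangle:\ \Pi\text{ a permutation matrix}\}.\tag{1.1}$$
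Although (1.1) is intractable in the worst case, geometric graphs can be matched in polynomial time at every constant correlation once $d$ is polylogarithmic [HJLL26].

The Gaussian Wigner model corresponds to $d=\infty$. There, Li [Li24] showed that efficient matching survives an adversary who rewrites a principal minor of side $o(n/\log^{20}n)$. That paper asks whether a constant fraction can be tolerated, and whether robust algorithms exist for geometric models. We address both questions, for the following adversaries.

**Definition 1.2 (Corruptions).** An *$\epsilon$-edge corruption* replaces $A,B$ by symmetric zero-diagonal matrices $A',B'$, changing at most $\epsilon n^2$ entries of each. A corruption with *$m$ outliers* replaces $X,Y$ by $X',Y'$, changing at most $m$ rows of each. The changes are unbounded and may depend on all the randomness of the model.

Throughout,
$$\kappa=\Big\lceil\frac{\log n}{\log (d/\log n)}\Big\rceil .$$
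For $d\ge\log^2n$, this has order $1+\log n/\log d$.

**Theorem 1.3.** For every $\rho\in(0,1)$ there are $C,\epsilon_0>0$ and an algorithm with running time $n^{C\kappa}$ such that the following holds for $d\ge C\log n$ with probability $1-o(1)$. For every $\epsilon_0$-edge corruption $(A',B')$, the output differs from $\pi_*$ on at most $2h$ vertices. Here $h$ is the total number of rows of $A'$ and $B'$ with more than $\rho^2n/100$ altered entries.

Thus an $\epsilon$-edge corruption with $\epsilon\le\epsilon_0$ causes $O(\epsilon n)$ errors. If the corruptions lie in principal minors of side $\epsilon_0n$, recovery is exact. The theorem extends to the Wigner model (Remark 3.4) and to unweighted geometric graphs (Corollary 3.5).

The running time is polynomial for $d\ge n^{\Omega(1)}$. In lower dimension we still get polynomial time if outliers are few.

**Theorem 1.4.** For every $\rho\in(0,1)$ and $\gamma\in(0,1/4]$ there are $C$ and a polynomial-time algorithm such that the following holds for $d\ge C\log n$ with probability $1-o(1)$. For every $(X',Y')$ with $m\le n^{1/2-\gamma}$ outliers, the output differs from $\pi_*$ on at most $4m$ vertices.

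Our lower bound indicates that both the exponent $1/2$ and the growth of $\kappa$ are intrinsic. Let $\Gamma$ be a multigraph, with loops allowed and no isolated vertices. Its subgraph count is
$$P_\Gamma(X)=\sum_{\iota:V(\Gamma)\hookrightarrow[n]}\ \prod_{uv\in E(\Gamma)}\langle X_{\iota(u)},X_{\iota(v)}\rangle .$$
The *Hermite count* $H_\Gamma$ is obtained by replacing each monomial of $P_\Gamma$ by the corresponding product of monic Hermite polynomials. It plays the role of a signed subgraph count.

**Theorem 1.5.** Fix $\rho\in(0,1)$ and $\gamma\in(0,1/4]$, and let $\log n\le d=n^{o(1)}$. There are $c=c(\rho,\gamma)>0$ and a randomized adversary, who sees only $Y$ and changes at most $n^{1/2+\gamma}$ of its rows, with the following property. Let $\mathbb P$ be the law of $(X,Y')$, and let $\mathbb Q$ be the law of two independent Gaussian clouds. Then
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f},$$
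uniformly over finite sums $f(X,Y)=\sum_jf_j(X)g_j(Y)$ in which the $g_j$ are arbitrary square-integrable functions and each $f_j$ is either

- (a) a polynomial of degree at most $c(\log n/\log d)^2$, or
- (b) a count $H_\Gamma$, where $\Gamma$ has at most $n^c$ vertices and treewidth at most $c\log n/\log d$.

Subgraphs of treewidth $w$ and logarithmic size are counted in time $n^{O(w)}$ [AYZ95]. So for $d\ge\log^2n$, part (b) matches the exponent of Theorem 1.3 up to a constant. For polylogarithmic $d$, part (a) reaches degree $(\log n)^{2-o(1)}$, as in the planted clique problem. Remark 4.3 shows that recovering any constant fraction of $\pi_*$ would distinguish $\mathbb P$ from $\mathbb Q$.

Theorem 1.5 concerns restricted classes of statistics. Like other low-degree bounds, it is evidence of hardness and does not rule out all algorithms; see [BHJK25, JV26] for the limits of such evidence.

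### 1.1 Related works

*Random graph matching.* For independent edges, polynomial-time algorithms are known above Otter's threshold [MWXY23], and at any constant correlation in dense models [DL22, DL23]. Low-degree lower bounds appear in [DDL25]. The geometric model was studied at correlation $1-o(1)$ in [WWXY22, GL24, EGMM24]. In polylogarithmic or higher dimension, Niu, Schramm and Xu [NSX26] handle $\rho^4$ above Otter's constant. Huang, Jiao, Li and Li [HJLL26] handle every constant correlation, even for unweighted spherical graphs. Thus Theorem 1.4 with $m=0$ is essentially known in such dimensions. None of these works allows an adversary. The low-degree bounds for geometric matching in [NSX26, HJLL26] concern tree statistics below Otter's threshold, or vanishing correlation. Ours holds at $\rho=0.99$.

*Robust algorithms.* Besides [Li24], node corruptions in graph matching were studied statistically in [AH23]. Outliers in point registration are treated under different assumptions in [HK23, WKW26]. Computational costs of robustness are known in other problems, often through moment matching [DKS17, BB19, dKNS20].

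*Sources of our techniques.* We use the sum-of-squares approach to robust estimation [HL18, KSS18] and the conditioning of pseudo-expectations [BRS11]. Linearizing (1.1) by sampling goes back to [AFK02]. Amplifying correlation with constantly many seeds is due to [DL22], and third moments contracted against seeds are used in [HJLL26]. Our treatment of $d\gtrsim n$ is modeled on planted clique arguments [AKS98, FK00]. We compare traces of random matrices with matrix coefficients in the spirit of [HT99]. Rounding by neighborhood statistics is standard [BCL+19, Li24]. Multigraph expansions of invariant polynomials are used in [KMW24, HJLL26].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm. For a random matrix, $\|M\|_p=(\mathbb E\|M\|^p)^{1/p}$. The entrywise product is $\circ$, and $[z]_\tau$ is $z$ clipped to $[-\tau,\tau]$. "W.h.p." means with probability $1-o(1)$, and $n$ is always large. The constant $C$ may change between lines.

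Running times count real arithmetic operations. As usual, a semidefinite program or eigenvalue problem of size $N$ is charged $N^{O(1)}$. When analyzing the algorithms we take $\pi_*=\mathrm{id}$ and $Q_*=I$, without loss of generality. The standard concentration and net estimates we use are in [Ver18].

## 2 Algorithms and discussions

### 2.1 Overview of our algorithm

**Step 1: Preprocessing.** Clipping makes the corruption small in Frobenius norm.

**Step 2: Approximate matching.** For Theorem 1.3, we solve a convex relaxation of (1.1). For Theorem 1.4 in low dimension, we instead guess constantly many seeds and read off the rotation from an eigenvector.

**Step 3: Finishing and rounding.** Comparing neighborhoods removes all errors except those caused by heavily corrupted rows.

### 2.2 Preprocessing

Let $d\ge C\log n$. Gaussian tail bounds and Chebyshev's inequality show that w.h.p.
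$$\|X\|\le2(\sqrt n+\sqrt d),\qquad 0.99d\le\|x_i\|^2\le1.01d,\qquad |A_{ij}|\le\log n,\tag{2.1}$$
$$\|A\|_F\le1.1n,\qquad \sum A_{ij}^4\le4n^2,\qquad\sum A_{ij}^6\le16n^2,\tag{2.2}$$
and likewise for $Y$ and $B$. If $\rho>0$ and $C=C(\rho)$ is large, then also
$$|\langle x_i,y_j\rangle-\rho d\,\mathbf 1_{i=j}|\le0.01\rho d\quad\text{for all }i,j.\tag{2.3}$$
We work on these events.

Put $\delta=\rho^4/2000$ and $\epsilon_0=\delta^4/256$. Let $\bar A,\bar B$ be $A',B'$ clipped entrywise at $\tau=4/\delta$. By (2.2),
$$\|\bar A-A\|_F,\ \|\bar B-B\|_F\le2\tau\sqrt{\epsilon_0}\,n+2n/\tau=\delta n.\tag{2.4}$$
Our objective is $\Phi(\Pi)=\langle\bar A,\Pi\bar B\Pi^\top\rangle$.

### 2.3 Convex relaxation

A *pseudo-expectation of level $\ell$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2\ell$ in the variables $\Pi_{ij}$. It satisfies $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}p^2\ge0$, and it vanishes on multiples of
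$$\Pi_{ij}^2-\Pi_{ij},\quad\Pi_{ij}\Pi_{ij'},\quad\Pi_{ij}\Pi_{i'j},\quad\sum_j\Pi_{ij}-1,\quad\sum_i\Pi_{ij}-1\qquad(i\ne i',\ j\ne j').$$
Evaluation at a permutation matrix is an example. Maximizing $\widetilde{\mathbb E}\Phi$ is a semidefinite program of size $n^{O(\ell)}$. The key fact is that this relaxation has no spurious solutions.

**Proposition 2.1.** For every $\delta>0$ there is $C$ such that the following holds w.h.p. for $\rho\in[0,1)$ and $d\ge C\log n$. Every pseudo-expectation of level at least $C\kappa$ satisfies
$$\Big|\widetilde{\mathbb E}\big[\langle A,\Pi B\Pi^\top\rangle-\rho^2(\operatorname{tr}\Pi)^2\big]\Big|\le\delta n^2.$$

### 2.4 Spectral subroutine

Split $K=rt$ indices into groups $G_1,\dots,G_t$ of size $r$. Let $\varphi:\mathbb R\to[-1,1]$ be odd and 1-Lipschitz. Given $u_l,v_l\in\mathbb R^d$ and $\lambda_l\in[0,1]$, define
$$k(x,y)=\prod_{q=1}^t\Big(\frac1r\sum_{l\in G_q}\lambda_l\,\varphi(\langle x,u_l\rangle)\,\varphi(\langle y,v_l\rangle)\Big).\tag{2.5}$$

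The subroutine uses $t=7$, $\lambda_l=1$, $\varphi(z)=[z]_1$ and a large constant $r=r(\rho)$. It first replaces by zero every row of $X',Y'$ whose squared norm exceeds $2d$. By (2.1), only outliers are affected. For each list of $K$ index pairs $(a_l,b_l)$, it sets $u_l=X'_{a_l}/\sqrt d$ and $v_l=Y'_{b_l}/\sqrt d$, and forms
$$\mathcal T'=\sum_{i\notin\{a_l\},\ j\notin\{b_l\}}k(X'_i,Y'_j)\;X_i'X_i'^\top\otimes Y_j'Y_j'^\top .$$
It reshapes a top eigenvector into a $d\times d$ matrix $Z$ with $\|Z\|_F=\sqrt d$. For each sign, it lists a permutation $\pi$ maximizing $\pm\sum_iX_i'^\top ZY'_{\pi(i)}$.

**Lemma 2.2.** Let $C\log n\le d\le n^\gamma$. W.h.p., for every choice of at most $n^{1/2-\gamma}$ outliers, some listed permutation has at most $\rho^2n/1000$ errors.

### 2.5 Finishing and rounding

Given a permutation $\tilde\pi$, put
$$N(i,j)=\frac1n\sum_a\operatorname{sgn}(A'_{ia})\operatorname{sgn}(B'_{j\tilde\pi(a)}).$$
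Take any maximal matching in the bipartite graph $\{(i,j):N(i,j)\ge\rho^2/3\}$, and extend it to a permutation $\hat\pi$.

**Lemma 2.3.** W.h.p., for every corruption and every $\tilde\pi$ with at most $\rho^2n/100$ errors, $\hat\pi$ has at most $2h$ errors.

Lemmas 2.2 and 2.3 are proved in Appendix A.

### 2.6 Formal description of the algorithm and running time analysis

**Algorithm 1 (Robust geometric matching).**

1. Form $A',B'$ if the input consists of points. Compute $\bar A,\bar B$.
2. In the setting of Theorem 1.4 with $d\le n^\gamma$, run the spectral subroutine. Let $\tilde\pi$ maximize $\Phi$ over its list.
3. Otherwise, maximize $\widetilde{\mathbb E}\Phi$ at level $\lceil C\kappa\rceil$. Let $\tilde\pi$ extend the partial matching $\{(i,j):\widetilde{\mathbb E}\Pi_{ij}>1/2\}$.
4. Round $\tilde\pi$ as in Section 2.5 and output $\hat\pi$.

Line 1 takes time $O(n^2d)$ for points and $O(n^2)$ for matrices. Lines 2, 3 and 4 take time $n^{2K+O(1)}$, $n^{O(\kappa)}$ and $O(n^3)$ respectively. If $d>n^\gamma$, then $\kappa=O(1/\gamma)$. This gives the running times in both theorems.

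## 3 Analysis of the algorithm

### 3.1 Heuristics

A Gaussian cloud reveals its orientation through the fluctuations of its moment tensors. The tensor of order $t$ has at most $d^t$ coordinates, each fluctuating on the scale $\sqrt n$. So $\sqrt n\,d^{O(t)}$ well-placed outliers should erase all orders up to $t$. With $n^{1/2+\gamma}$ outliers, an algorithm must rely on orders $t\gtrsim\log n/\log d$.

A feature of order $t$ has correlation only $\rho^{O(t)}$. However, $rt$ seeds produce $r^t$ such features in (2.5), and this compensates when $r$ is a large constant. The cost is $n^{O(t)}$.

If we computed with these features directly, a constant fraction of corruptions would overwhelm the signal $\rho^{O(t)}$. We therefore use them only inside a certificate about the *clean* data, namely Proposition 2.1. The corruption enters only through the quadratic objective.

### 3.2 Proof of the main results

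We need three properties of pseudo-expectations.

**(P1)** The numbers $\widetilde{\mathbb E}[\Pi_{ij}\Pi_{ab}]$ are nonnegative. They sum to one over $(i,a)$, and also over $(j,b)$. By Cauchy–Schwarz,
$$\widetilde{\mathbb E}\sum\Pi_{ij}\Pi_{ab}|M_{ia}M'_{jb}|\le\|M\|_F\|M'\|_F .$$

**(P2)** For a vector $z$ of linear polynomials, $|\widetilde{\mathbb E}z^\top Mz|\le\|M\|\,\widetilde{\mathbb E}\|z\|^2$. Also $0\le\widetilde{\mathbb E}[\Pi_{ij}p^2]\le\widetilde{\mathbb E}p^2$ for $\deg p<\ell$, since $\Pi_{ij}$ and $1-\Pi_{ij}$ are idempotent.

**(P3)** For a seed list $\alpha=((a_l,b_l))_{l\le K}$, put $\Pi_\alpha=\prod_l\Pi_{a_lb_l}$ and $\nu(\alpha)=n^{-K}\widetilde{\mathbb E}\Pi_\alpha$. Then $\nu$ is a probability measure under which $(a_l)$ and $(b_l)$ are each uniform on $[n]^K$. If $\nu(\alpha)>0$, then $\widetilde{\mathbb E}_\alpha p=\widetilde{\mathbb E}[\Pi_\alpha p]/\widetilde{\mathbb E}\Pi_\alpha$ is a pseudo-expectation of level $\ell-K$. For polynomials $p_\alpha$ of degree at most $\ell-K$,
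$$\mathbb E_\nu\widetilde{\mathbb E}_\alpha p_\alpha=\widetilde{\mathbb E}\Big[n^{-K}\sum_\alpha\Pi_\alpha p_\alpha\Big].$$
Terms with $\nu(\alpha)=0$ vanish by Cauchy–Schwarz.

*Proof of Theorems 1.3 and 1.4.* By Proposition 2.1, (2.4) and (P1), every feasible pseudo-expectation satisfies
$$\big|\widetilde{\mathbb E}\Phi-\rho^2\widetilde{\mathbb E}(\operatorname{tr}\Pi)^2\big|\le4\delta n^2.\tag{3.1}$$
In line 3, comparing the optimizer with the identity gives
$$n\,\widetilde{\mathbb E}\operatorname{tr}\Pi\ge\widetilde{\mathbb E}(\operatorname{tr}\Pi)^2\ge(1-8\delta/\rho^2)n^2.$$
Hence $\widetilde{\mathbb E}\Pi_{ii}>1/2$ for all but $16\delta n/\rho^2\le\rho^2n/100$ indices.

In line 2, apply (3.1) to $\tilde\pi$ and to the permutation given by Lemma 2.2. The squared fraction of fixed points of $\tilde\pi$ is at least $1-\rho^2/500-8\delta/\rho^2$. So $\tilde\pi$ again has at most $\rho^2n/100$ errors.

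Lemma 2.3 completes the proof, since $h\le2m$ in Theorem 1.4. ∎

### 3.3 Proof of Proposition 2.1

We first record two estimates. Write $x_i\otimes y_i=\rho e+\xi_i$, where $e=\operatorname{vec}I_d$. Since $\operatorname{Var}(x_i^\top My_i)=\|M\|_F^2+\rho^2\operatorname{tr}M^2$,
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i\xi_i^\top\preceq2I.\tag{3.2}$$
Next, let $w_i$ be i.i.d., and let $\chi$ be a symmetric kernel with $\mathbb E\chi^4=O(1)$ whose integral operator has norm $s$. The matrix $R=(\chi(w_i,w_j)\mathbf 1_{i\ne j})$ satisfies
$$\mathbb E\operatorname{tr}R^4=O(s^2n^4+n^3).\tag{3.3}$$
Indeed, each term with four distinct indices is at most $s^2\mathbb E\chi^2$, and there are $O(n^3)$ other terms.

Now split $\sum_{i\ne a,\,j\ne b}\Pi_{ij}\Pi_{ab}A_{ia}B_{jb}$ into three parts.

*Terms with $i=j$ and $a=b$.* We have
$$A_{ia}B_{ia}-\rho^2=\big(\langle\xi_i,\xi_a\rangle+\rho\langle e,\xi_i+\xi_a\rangle\big)/d .$$
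By (3.2), this kernel has operator norm $O(d^{-1/2})$. By (3.3), its matrix has norm $o(n)$ w.h.p. By (P2), these terms contribute $\rho^2\widetilde{\mathbb E}(\operatorname{tr}\Pi)^2+o(n^2)$.

*Terms with $i=b$ or $j=a$.* Their total weight is at most $2n$, so they contribute $O(n\log^2n)$.

*The remaining terms.* For a partition $(I,J,L)$ of $[n]$, put
$$\mathsf A_{ia}=A_{ia}\mathbf 1_{i\in I,\,a\in L},\qquad\mathsf B_{jb}=B_{jb}\mathbf 1_{j\in J,\,b\in L}.$$
Let $\lambda_{ab}=1$ for $a\ne b$ and $\lambda_{aa}=2/3$, and define
$$W_{ij}=\frac1n\sum_{a,b}\lambda_{ab}\Pi_{ab}\mathsf A_{ia}\mathsf B_{jb},\qquad F=n\sum_{i,j}\Pi_{ij}W_{ij}.$$
Using the symmetry $(i,j)\leftrightarrow(a,b)$, the remaining terms sum to $81$ times the average of $F$ over all $3^n$ partitions. The next two lemmas hold uniformly in the partition.

**Lemma 3.1.** For every $\delta\in(0,1)$ there are $c_0,C>0$ such that, if $C\log n\le d\le c_0n$, then w.h.p. $|\widetilde{\mathbb E}F|\le3\delta n^2$ for all pseudo-expectations of level at least $C\kappa$.

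**Lemma 3.2.** For all $\delta,c_0>0$ there is $C$ such that, if $d\ge c_0n$, then w.h.p. $|\widetilde{\mathbb E}F|\le\delta n^2$ for all pseudo-expectations of level at least $C$.

By Markov's inequality, w.h.p. these conclusions fail for only a fraction $o(1)$ of the partitions. For those, $|\widetilde{\mathbb E}F|\le2n^2$ by (P1). Rescaling $\delta$ proves the proposition. ∎

Lemma 3.2 is proved in Appendix B. We turn to Lemma 3.1.

### 3.4 Proof of Lemma 3.1

Expand (2.5) over the sets $S$ that contain one index from each group. For disjoint $I,J$, this gives
$$\mathcal T_{I,J}:=\sum_{i\in I,\,j\in J}k(x_i,y_j)\,x_ix_i^\top\otimes y_jy_j^\top=r^{-t}\sum_SM_S\otimes N_S,$$
where
$$M_S=\sum_{i\in I}x_ix_i^\top\prod_{l\in S}\lambda_l\varphi(\langle x_i,u_l\rangle),\qquad N_S=\sum_{j\in J}y_jy_j^\top\prod_{l\in S}\varphi(\langle y_j,v_l\rangle).$$
Let $\mathcal T^\circ_{I,J}=r^{-t}\sum_S(M_S-\mathbb EM_S)\otimes(N_S-\mathbb EN_S)$. The following bound is proved in Appendix B. It has no logarithmic factor, which is essential when $t$ is constant.

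**Lemma 3.3.** Let $K\le d\le n$ and $p=4Kd$, and let $u_l,v_l,\lambda_l$ be deterministic. For an absolute constant $C_1$,
$$\|\mathcal T^\circ_{I,J}\|_p\le C_1K^3nd\,\big(\sigma+\sqrt{d/n}\big).$$
One may always take $\sigma=1$. If the matrix with rows $v_1,\dots,v_K$ has norm at most $3$, one may take $\sigma=(C_1/r)^{t/2}$.

*Parameters.* Put $\tau=6/\delta$, $\varphi(z)=[z/\tau]_1$, $\omega=\delta^2/(2\tau^2)$ and $t=20\kappa$. Choose $r$, depending only on $\delta$, so that
$$3C_1(rt)^3(C_1/r)^{t/2}\le\omega^t/2\quad\text{for all }t\ge20.$$
Since $\kappa\le1+\log n/\log C$, taking $C$ large makes $t/\log n$ as small as we wish. In particular, $K=rt\le\log n$ and $\omega^t\ge n^{-1/10}$.

Condition on the points indexed by $L$. Let $U,V\in\mathbb R^{n\times d}$ have rows $U_a=x_a/\sqrt d$ and $V_a=y_a/\sqrt d$ for $a\in L$, and zero rows elsewhere. Then $\|U\|,\|V\|\le4\sqrt{n/d}$. A seed list $\alpha$ defines $k_\alpha$, $\mathcal T_\alpha$ and $\mathcal T_\alpha^\circ$ through $u_l=U_{a_l}$, $v_l=V_{b_l}$ and $\lambda_l=\lambda_{a_lb_l}$.

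*Step 1: w.h.p., every measure $\nu$ as in (P3) satisfies*
$$\mathbb E_\nu\|\mathcal T_\alpha\|\le\omega^tnd.\tag{3.4}$$

By Markov's inequality and a union bound over the $n^{2K}$ lists, w.h.p. each $\|\mathcal T_\alpha^\circ\|$ is at most three times the bound of Lemma 3.3.

A uniform tuple $(b_l)$ has a repetition with probability at most $K^2/n$. If it has none, the matrix with rows $V_{b_l}$ has norm above $3$ with probability at most $e^{-d/2}$. So w.h.p. the smaller value of $\sigma$ applies to all but a fraction $n^{-1/2}$ of the tuples. As $(b_l)$ is uniform under $\nu$,
$$\mathbb E_\nu\|\mathcal T_\alpha^\circ\|\le\big(\omega^t/2+6C_1K^3\sqrt{d/n}\big)nd .$$
The second term in parentheses is at most $\omega^t/3$. For $d\le\sqrt n$, this follows from $\omega^t\ge n^{-1/10}$. For $d>\sqrt n$ we have $t\le60$, and it suffices to choose $c_0$ small.

It remains to remove the centering. Since $\|M_S\|,\|N_S\|\le16n$ and $\|\mathbb EM_S\|\le n$,
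$$\|\mathcal T_\alpha-\mathcal T_\alpha^\circ\|\le17n\cdot r^{-t}\sum_S\big(\|\mathbb EM_S\|+\|\mathbb EN_S\|\big).$$
Let $x,x'$ be independent standard Gaussian vectors, and put
$$\chi(x,x')=\frac1n\sum_a\varphi(\langle x,U_a\rangle)\varphi(\langle x',U_a\rangle).$$
As a function of $x$, this is odd and $4/\sqrt d$-Lipschitz. Hence $\mathbb E\chi^{2t}\le(C_2t/d)^t$ for an absolute constant $C_2$, and we may assume $C_2t\le\log n$. Since $(a_l)$ is uniform,
$$\mathbb E_\nu\|\mathbb EM_S\|_F^2\le n^2\,\mathbb E\big[\chi(x,x')^t\langle x,x'\rangle^2\big]\le3n^2d\Big(\frac{\log n}d\Big)^{10\kappa}\le3n^{-7}.$$
This is the step that requires $t\gtrsim\kappa$. The same bound holds for $N_S$, and (3.4) follows.

*Step 2: a high moment bound.* Define
$$\overline W_{ij}=\frac1n\sum_{a,b}\lambda_{ab}\Pi_{ab}\varphi(\mathsf A_{ia})\varphi(\mathsf B_{jb}),\qquad Z=\frac1nU^\top(\lambda\circ\Pi)V .$$
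For $i\in I$ and $j\in J$ we have $W_{ij}=x_i^\top Zy_j$. The constraints give
$$n^{-K}\sum_\alpha\Pi_\alpha k_\alpha(x_i,y_j)=\overline W_{ij}^{\,t},\qquad\widetilde{\mathbb E}_\alpha\|Z\|_F^2\le n^{-2}\|U\|^2\|V\|_F^2\le17/d .$$
By (P2), (P3) and (3.4),
$$\widetilde{\mathbb E}\sum_{i,j}W_{ij}^2\overline W_{ij}^{\,t}=\mathbb E_\nu\widetilde{\mathbb E}_\alpha\big[\operatorname{vec}(Z)^\top\mathcal T_\alpha\operatorname{vec}(Z)\big]\le17\omega^tn.\tag{3.5}$$

*Step 3: conclusion.* Put $f_{ij}=W_{ij}/\delta$ and $g_{ij}=\tau^2\overline W_{ij}/\delta$. For a bivariate polynomial $P$, let
$$\mathcal L[P]=\frac1n\widetilde{\mathbb E}\sum_{i,j}\Pi_{ij}P(f_{ij},g_{ij}).$$
Then $\mathcal L[1]=1$, and $\mathcal L$ is nonnegative on squares. As $t$ is even, (3.5) and (P2) give $\mathcal L[f^2g^t]\le17\delta^{t-2}2^{-t}\le1$.

For real $z,z'$ we have $(zz'-[z]_\tau[z']_\tau)^2\le(z^6+z'^6)/\tau^2$. Apply Cauchy–Schwarz to the sum over $a$, and use $\Pi_{ab}\Pi_{ab'}=0$ for $b\ne b'$. With (2.2), this yields
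$$\mathcal L[(f-g)^2]\le\frac1{\delta^2\tau^2n^2}\widetilde{\mathbb E}\sum\Pi_{ij}\Pi_{ab}(A_{ia}^6+B_{jb}^6)\le\frac{32}{\delta^2\tau^2}\le1 .$$

In each of the following inequalities, the difference of the two sides is a sum of squares:
$$f(f-g)\le\tfrac14f^2+(f-g)^2,\qquad fg\le\tfrac12+\tfrac12f^2g^2,\qquad f^2g^2\le f^2+f^2g^t.$$
For the last one, note that $1+g^t-g^2$ is a nonnegative univariate polynomial. Together they give
$$\tfrac14\mathcal L[f^2]\le\mathcal L[(f-g)^2]+\tfrac12+\tfrac12\mathcal L[f^2g^t]\le2.$$
Hence $|\widetilde{\mathbb E}F|=\delta n^2|\mathcal L[f]|\le3\delta n^2$. Level $K+3=O(\kappa)$ suffices throughout. ∎

### 3.5 Two extensions

**Remark 3.4.** Theorem 1.3 holds with $\kappa=1$ for Gaussian Wigner matrices with correlation $\rho^2$. In Section 3.3, the matrix $(A_{ia}B_{ia}-\rho^2)_{i\ne a}$ then has independent centered entries up to symmetry, so its norm is $o(n)$. The proof of Lemma 3.2 uses only (2.2) and the fact that $\mathsf A,\mathsf B$ are independent centered Gaussian arrays with bounded covariance. In Lemma 2.3, the two means become $\frac2\pi\arcsin\rho^2$ and $0$. In particular, the principal minors in [Li24] may have linear size.

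**Corollary 3.5.** For $C\log n\le d=o(n)$, Theorem 1.3 also holds when one observes only an $\epsilon_0$-edge corruption of the unweighted graphs $\operatorname{sgn}A$ and $\operatorname{sgn}B$.

The proof is in Appendix B.

## 4 The lower bound

### 4.1 The adversary

Put
$$t=\Big\lfloor\frac{\gamma\log n}{1000\log d}\Big\rfloor,\qquad\beta=n^{\gamma/5},\qquad T=\lceil2\beta^2\log n\rceil,\qquad\theta=n^{-\gamma/30}.$$
Then $t\to\infty$, $t=o(\log n)$ and $d^{2t}\le n^{\gamma/500}$.

The adversary splits the rows of $Y$ into $\lceil\beta\rceil$ fixed blocks of nearly equal size and treats the blocks independently. Consider one block, with points $y_1,\dots,y_s$, and let $\mu=\mathcal N(0,I_d)$. For a $\mu$-centered function $\psi:\mathbb R^d\to[-1,1]$, a *$\psi$-step* is defined as follows.

1. Independently give each point a label $z_i=\pm1$, with probabilities $(1\pm\psi(y_i))/2$. Let $N$ be the number of positive labels.
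2. Draw an independent $N^\dagger\sim\operatorname{Bin}(s,1/2)$. Put $N'=N^\dagger$ if $|N^\dagger-N|\le\sqrt s\log n$, and $N'=N$ otherwise.
3. Flip $|N'-N|$ uniformly chosen labels of the appropriate sign, so that $N'$ of the new labels $z_i'$ are positive. Redraw each flipped point from $(1+z_i'\psi)\,d\mu$.

Let $\phi_1,\dots,\phi_M$ be the orthonormal Hermite polynomials on $\mathbb R^d$ of degrees $1,\dots,t$. Note that $3^tM\le d^{2t}$. Let $\psi_k$ be $\beta^{-1}\phi_k\mathbf 1_{|\phi_k|\le\beta/2}$ minus its mean. For $k=1,\dots,M$ in turn, the adversary performs $T$ successive $\psi_k$-steps. The total number of changed rows is
$$O\big(\beta\cdot MT\sqrt{n/\beta}\,\log n\big)\le n^{1/2+\gamma}.$$

For centered $f\in L^2(\mu)$, write $S_f=s^{-1/2}\sum_{i\le s}f(y_i)$. Thus $\|S_f\|_2=\|f\|_2$. Define $\mathcal RG=\mathbb E[G(Y)\mid Y']$, viewed as a function of $Y'$. It is the tensor product of the corresponding operators $\mathcal R_b$ of the blocks.

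**Lemma 4.1.** The rows of $Y'$ are i.i.d. with law $\mu$. Moreover, $\|\mathcal R_bS_f\|_2\le n^{-\gamma/6}\|f\|_2$ for every centered polynomial $f$ of degree at most $t$.

The family of statistics in Theorem 1.5 is too large for a single factor $n^{-c}$ to suffice. We need such a factor for every low-degree vertex.

For $\mathbf k\in\mathbb Z_{\ge0}^n$, let $\mathcal H_{\mathbf k}$ be the span of the Hermite products that have degree $k_i$ in row $i$. Let $\Lambda$ be a multiset of positive integers. A function has *type* $\Lambda$ if it is invariant under row permutations and lies in the sum of those $\mathcal H_{\mathbf k}$ whose nonzero entries form $\Lambda$.

**Lemma 4.2.** Suppose $\Lambda$ has $v\le n^{\gamma/50}$ elements, of which $l$ are at most $t$. Then every $G$ of type $\Lambda$ satisfies $\|\mathcal RG\|_2^2\le6\theta^l\|G\|_2^2$.

Both lemmas are proved in Appendix C.

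### 4.2 Proof of Theorem 1.5

Call a vertex of a multigraph *low* if its degree is at most $t$, with loops counted twice, and *high* otherwise. Write $l(\Gamma)$ for the number of low vertices and $e(\Gamma)$ for the number of edges. Let $c_1=c_1(\rho)$ be small. Let $\mathcal F$ consist of the nonempty unlabeled multigraphs without isolated vertices that have either

- (a) at most $c_1t^2$ edges, or
- (b) at most $n^{\gamma/50}$ vertices and treewidth at most $c_1t$.

*Reduction to a sum over multigraphs.* We can generate $X$ by first drawing $\widetilde X=\rho Y+\sqrt{1-\rho^2}\,\Xi$, where $\Xi$ is an independent Gaussian cloud, and then applying a uniform row permutation and a Haar rotation. Averaging $f$ over these symmetries of $X$ preserves both means and does not increase $\operatorname{Var}_{\mathbb Q}f$. So we may assume that $f$ is invariant in $X$.

The first fundamental theorem for the orthogonal group [Wey39] says that every rotation-invariant polynomial of $X$ is a polynomial in the $\langle X_i,X_j\rangle$. Hence the invariant polynomials of degree at most $D$ are spanned by the $P_\Gamma$ with $2e(\Gamma)\le D$. The map $P_\Gamma\mapsto H_\Gamma$ is $e^{-\Delta/2}$, where $\Delta$ is the Laplacian. It is a bijection of this space, so the same $H_\Gamma$ span it too.

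The type of $H_\Gamma$ is the degree multiset of $\Gamma$, and different types are orthogonal. Choose an orthonormal basis $(G_k)$ of $\operatorname{span}\{H_\Gamma:\Gamma\in\mathcal F\}$ type by type. For small $c$ we can write
$$f=g_0(Y)+\sum_kG_k(X)g_k(Y),\qquad\operatorname{Var}_{\mathbb Q}f\ge\sum_{k\ge1}\|g_k\|_2^2 .$$
Since $\mathbb E[G_k(\widetilde X)\mid Y,Y']=\rho^{\deg G_k}G_k(Y)$ and $Y'$ is Gaussian,
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_k\rho^{\deg G_k}\langle\mathcal RG_k,g_k\rangle .$$
Cauchy–Schwarz and Lemma 4.2 now give
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le6\operatorname{Var}_{\mathbb Q}f\cdot\sum_{\Gamma\in\mathcal F}\rho^{4e(\Gamma)}\theta^{l(\Gamma)}.\tag{4.1}$$
We show that the sum is $o(1)$. If $\Gamma$ has $u$ high vertices, then $2e(\Gamma)\ge tu$, and so $\rho^{4e(\Gamma)}\le\rho^{tu}\rho^{2e(\Gamma)}$.

*Class (a).* Here $u\le2c_1t$, and there are fewer than $t^2\le d^2$ vertices. Fix $u$ and $l$. The edges at each low vertex can be specified in at most $d^{2t}$ ways. There are at most $u^2$ pairs of high vertices, including loops. Summing $\rho^{2e(\Gamma)}$ over their multiplicities gives at most $(1-\rho^2)^{-u^2}$. For small $c_1$, the contribution is therefore at most
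$$\sum_{(u,l)\ne(0,0)}\big(\rho^t(1-\rho^2)^{-2c_1t}\big)^u\,(d^{2t}\theta)^l=o(1).$$

*Class (b).* Put $w=\lfloor c_1t\rfloor$. There are at most $(4\cdot3^{w+1})^v$ unlabeled simple graphs of treewidth at most $w$ on $v$ vertices. To see this, take a chordal supergraph with cliques of size at most $w+1$, together with a perfect elimination order. Let the parent of a vertex be its first later neighbor. There are at most $4^v$ resulting rooted forests. The later neighbors of a vertex lie among its parent and the parent's later neighbors. Each of these at most $w+1$ candidates is a true neighbor, an added neighbor, or neither.

Such a graph has at most $wv$ edges and $v$ positions for loops. Summing $\rho^{2e(\Gamma)}$ over multiplicities gives at most $(1-\rho^2)^{-(w+1)v}$. Also $\theta\le\rho^t$, because $t=o(\log n)$. For small $c_1$, the contribution is at most
$$\sum_{v\ge1}\Big(4\Big(\frac3{1-\rho^2}\Big)^{w+1}\rho^t\Big)^v=o(1).$$
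With (4.1), this proves the theorem. ∎

**Remark 4.3.** Fix $\zeta>0$ and let $d\ge C(\rho,\zeta)\log n$. Suppose an estimator $\hat\pi$ is correct on $\zeta n$ vertices w.h.p. under $\mathbb P$. Define $\Phi$ with $\delta=\rho^2\zeta^2/10$. By (3.1), w.h.p. $\Phi(\hat\pi)\ge0.6\rho^2\zeta^2n^2$ under $\mathbb P$. By (3.1) at correlation zero, w.h.p. every permutation has $\Phi\le0.4\rho^2\zeta^2n^2$ under $\mathbb Q$. So partial recovery yields a test with vanishing error, at polynomial extra cost.

## 5 Conclusions and open problems

In polynomial dimension, geometric matching remains polynomial under a constant fraction of corruptions. In subpolynomial dimension, recovery remains possible with linearly many outliers. Our results indicate, however, that polynomial time is lost at $n^{1/2+o(1)}$ of them. We leave three questions open.

*Stronger evidence of hardness.* Is level $\Omega(\kappa)$ necessary in Proposition 2.1? Can hardness be derived from a standard average-case assumption?

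*The breakdown point.* We have not optimized $\epsilon_0(\rho)$. What is its best value in the geometric model?

*Few corruptions in unweighted graphs.* Theorem 1.4 uses the points themselves. Does it hold when only $\operatorname{sgn}A$ and $\operatorname{sgn}B$ are observed, with $n^{1/2-\gamma}$ corrupted vertices?

## Appendix A. Supplementary proofs in Section 2

### A.1 Proof of Lemma 2.2

Fix $K$ distinct true pairs as seeds and condition on their points. Let $\mathcal T$ be the version of $\mathcal T'$ computed from the clean data. W.h.p.,
$$\langle u_l,u_{l'}\rangle,\ \langle v_l,v_{l'}\rangle=\mathbf 1_{l=l'}+o(1),\qquad\langle u_l,v_{l'}\rangle=\rho\mathbf 1_{l=l'}+o(1).$$

The terms of $\mathcal T$ with $i\ne j$ sum to four times the average of $\mathcal T_{I,J}$ over bipartitions of the non-seed indices. Since $t=7$ and $\varphi$ is odd, $\mathbb EM_S=\mathbb EN_S=0$. By Lemma 3.3 and the inequalities of Minkowski and Markov, this part has norm at most $Cr^{-1/2}nd$ w.h.p., with $C$ absolute.

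For the terms with $i=j$, we have $\mathbb Ek(x_i,y_i)=c_\rho^7+o(1)$. Here $c_\rho=\mathbb E\varphi(g)\varphi(g')$ for standard normals $g,g'$ of correlation $\rho^2$. It is positive by the Hermite expansion of $\varphi$. By (3.2) and $|k|\le1$, the mean of this part is within $o(nd)$ of $n\rho^2c_\rho^7ee^\top$ in operator norm. Its fluctuation has expected squared Frobenius norm $O(nd^4)=o(n^2d^2)$. Thus w.h.p.
$$\|\mathcal T-n\rho^2c_\rho^7ee^\top\|\le2Cr^{-1/2}nd,\qquad\|M_S\|,\|N_S\|\le C\sqrt{nd}\ \text{ for all }S.\tag{A.1}$$
Here $M_S,N_S$ are summed over all non-seeds, and the second bound follows from (B.1) below.

Fix $\lfloor n/K\rfloor$ disjoint lists of true pairs. By Markov's inequality, w.h.p. at least half of them satisfy (A.1). The adversary touches at most $2m$ lists, so some list satisfying (A.1) is untouched.

For that list, the outliers change each $M_S$ and $N_S$ by at most $4md$. They therefore change $\mathcal T$ by $O(md\sqrt{nd}+m^2d^2)$. This is $o(nd)$, because $m\sqrt{d/n}\to0$. Since $\|ee^\top\|=d$, eigenvector perturbation gives $\|Z-I\|_F\le\zeta\sqrt d$ after a choice of sign, where $\zeta=O_\rho(r^{-1/2})$.

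For every permutation $\pi$,
$$\Big|\sum_iX_i'^\top ZY'_{\pi(i)}-\sum_i\langle x_i,y_{\pi(i)}\rangle\Big|\le\|X'\|\,\|Z-I\|_F\|Y'\|_F+O(md)\le3\zeta nd .$$
By (2.3), each error lowers the clean sum by at least $0.98\rho d$. The maximizer thus has at most $7\zeta n/\rho$ errors. Taking $r$ large finishes the proof. ∎

### A.2 Proof of Lemma 2.3

Let $N_*(i,j)=\frac1n\sum_a\operatorname{sgn}A_{ia}\operatorname{sgn}B_{ja}$. Given $x_i$ and $y_j$, the terms with $a\notin\{i,j\}$ are i.i.d. with mean
$$\frac2\pi\arcsin\frac{\rho\langle x_i,y_j\rangle}{\|x_i\|\|y_j\|}.$$
By (2.1), (2.3) and Hoeffding's inequality, w.h.p. $N_*(i,i)\ge0.6\rho^2$ and $N_*(i,j)\le0.02\rho^2$ for all $i\ne j$.

Call the $h$ rows in Theorem 1.3 *heavy*, and the others *light*. If row $i$ of $A'$ and row $j$ of $B'$ are light, then $|N(i,j)-N_*(i,j)|\le0.06\rho^2$. So these two rows are adjacent exactly when $i=j$.

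At most $h$ true pairs contain a heavy row. By maximality, any other true pair is selected unless one of its rows is matched to a heavy row. This happens at most $h$ times. ∎

## Appendix B. Supplementary proofs in Section 3

### B.1 Proof of Lemma 3.3

Let $Z_1,\dots,Z_n$ be independent centered symmetric $d\times d$ matrices. Suppose that $\mathbb E|w^\top Z_iw|^q\le q!\,\sigma^2R^q$ for all unit $w$ and all integers $q\ge2$. Bernstein's inequality and a net of size $9^d$ give, for $p\ge d$,
$$\Big\|\sum_iZ_i\Big\|_p\le CR(\sigma\sqrt{np}+p).\tag{B.1}$$

For $s\in[-1,1]^K$, put
$$z_q(y)=\frac1r\sum_{l\in G_q}s_l\varphi(\langle y,v_l\rangle),\qquad k_s=\prod_{q\le t}z_q .$$
Let $\varepsilon_i,\varepsilon_j'$ be independent uniform signs, and let $\Theta(s)=\sum_{j\in J}\varepsilon_j'k_s(y_j)y_jy_j^\top$. The families $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ are independent. Symmetrizing in each gives
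$$\|\mathcal T_{I,J}^\circ\|_p\le4\|\mathcal S\|_p,\qquad\mathcal S=\sum_{i\in I}\varepsilon_ix_ix_i^\top\otimes\Theta_i,$$
where $\Theta_i$ is $\Theta(s)$ at $s_l=\lambda_l\varphi(\langle x_i,u_l\rangle)$.

*The inner factor.* We claim that $\|k_s\|_4\le\sigma$. This is trivial for $\sigma=1$. In the other case, the map $y\mapsto z(y)\in\mathbb R^t$ is odd and $3/\sqrt r$-Lipschitz. Gaussian concentration shows that $\|z(y)\|$ has $L^{4t}$ norm at most $C\sqrt{t/r}$. The AM–GM inequality gives $|k_s|\le(\|z\|/\sqrt t)^t$, which proves the claim.

Since $|k_s|\le1$, Cauchy–Schwarz shows that (B.1) applies to $\Theta(s)$ with an absolute constant $R$. The matrix $\Theta(s)$ is affine in each $s_l$. So $\vartheta=\max_s\|\Theta(s)\|$ is attained at one of the $2^K$ vertices of the cube. Therefore
$$\|\vartheta\|_p\le C(\sigma\sqrt{np}+p)\le CK\sqrt{nd}\,\big(\sigma+\sqrt{d/n}\big).\tag{B.2}$$

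*The outer factor.* Rotate the $x_i$ so that all $u_l$ lie in the span of the first $K$ coordinates. Let $\tilde x_i$ be $x_i$ with these coordinates replaced by their absolute values. Condition on $(y_j,\varepsilon_j')_{j\in J}$ and expand, with cyclic indices,
$$\operatorname{tr}\mathcal S^p=\sum_{i_1,\dots,i_p}\Big(\prod_{q=1}^p\varepsilon_{i_q}\langle x_{i_q},x_{i_{q+1}}\rangle\Big)\operatorname{tr}(\Theta_{i_1}\cdots\Theta_{i_p}).$$
The last trace depends only on the first $K$ coordinates of the $x_i$, and its absolute value is at most $d\vartheta^p$. Integrating the product over the signs and the other coordinates gives a polynomial in the first $K$ coordinates with nonnegative coefficients. Consequently,
$$\mathbb E_{x,\varepsilon}\operatorname{tr}\mathcal S^p\le d\,\vartheta^p\;\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_i\tilde x_i\tilde x_i^\top\Big)^p.$$
For unit $w$, the variable $\langle\tilde x_i,w\rangle$ has sub-Gaussian norm $O(\sqrt K)$. By (B.1), $\|\sum_i\varepsilon_i\tilde x_i\tilde x_i^\top\|_p\le CK^2\sqrt{nd}$. Since $p$ is even and $d^{2/p}\le2$, we get $\|\mathcal S\|_p\le CK^2\sqrt{nd}\,\|\vartheta\|_p$. Combine this with (B.2). ∎

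### B.2 Proof of Lemma 3.2

Constants $C$ in this proof depend only on $c_0$. Condition on the points indexed by $L$. W.h.p. the matrices $U,V$ of Section 3.4 have norm at most $C$. Then $\mathsf A,\mathsf B$ are independent centered Gaussian arrays with covariance at most $C^2I$.

Let $K$ be a large constant. Net arguments show that w.h.p. $\|\mathsf B\|^2\le C'n$, where $C'$ depends only on $c_0$. Put $\eta=C'/\sqrt K$. They also show that w.h.p. every submatrix of $\mathsf B$ with at most $\eta n$ rows and columns has norm at most $\vartheta=C\sqrt{n\eta\log(e/\eta)}$.

*Sparsification.* For arbitrary weights $\mu,\lambda\in[0,1]^{n\times n}$, let
$$F(\mu,\lambda)=\sum\mu_{ij}\lambda_{ab}\Pi_{ij}\Pi_{ab}\mathsf A_{ia}\mathsf B_{jb}=n\sum\mu_{ij}\Pi_{ij}W_{ij}.$$
For a list $\alpha$ of $K$ seeds, put
$$\widehat W_{ij}=\frac1K\sum_l\lambda_{a_lb_l}\mathsf A_{ia_l}\mathsf B_{jb_l},\qquad s_i^2=\frac1K\sum_l\mathsf A_{ia_l}^2 .$$
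Let $\Omega=\{(i,j):|\widehat W_{ij}|>K^{-1/4}s_i\}$ if the $b_l$ are distinct, and $\Omega=\emptyset$ otherwise. In the first case, $\sum_j\widehat W_{ij}^2\le\|\mathsf B\|^2s_i^2/K$. So each row of $\Omega$ has at most $\eta n$ elements. We claim that
$$\big|\widetilde{\mathbb E}F(\mu,\lambda)-\mathbb E_\nu\widetilde{\mathbb E}_\alpha F(\mu\circ\mathbf 1_\Omega,\lambda)\big|\le4K^{-1/4}n^2.\tag{B.3}$$

The difference equals $n\,\mathbb E_\nu\widetilde{\mathbb E}_\alpha\sum_{(i,j)\notin\Omega}\mu_{ij}\Pi_{ij}W_{ij}$. Lists with a repeated $b_l$ contribute $O(K^2n)$ by (P1). For the other lists, write $W=\widehat W+(W-\widehat W)$. The first part contributes at most $nK^{-1/4}\mathbb E_\nu\sum_is_i\le1.1K^{-1/4}n^2$. For the second, expanding the square with (P3) gives
$$\mathbb E_\nu\widetilde{\mathbb E}_\alpha\sum_{i,j}\Pi_{ij}(W_{ij}-\widehat W_{ij})^2=\frac1K\widetilde{\mathbb E}\sum_{i,j}\Pi_{ij}\Big(\frac1n\sum_{a,b}\Pi_{ab}\lambda_{ab}^2\mathsf A_{ia}^2\mathsf B_{jb}^2-W_{ij}^2\Big)\le\frac{4n}K .$$
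By Cauchy–Schwarz, this part contributes at most $2n^2/\sqrt K$. This proves (B.3).

Apply (B.3) with $\mu\equiv1$. Then apply it to each $\widetilde{\mathbb E}_\alpha$, with $\mathsf A,\mathsf B$ transposed, the two weights exchanged, and new seeds $\alpha'$. Up to an error of $8K^{-1/4}n^2$, the quantity $\widetilde{\mathbb E}F$ becomes an average of pseudo-expectations of $F(\mathbf 1_\Omega,\lambda\circ\mathbf 1_{\Omega'})$. Both $\Omega$ and $\Omega'$ have at most $\eta n$ elements in each row.

*The sparse form.* Fix $(\alpha,\alpha')$. The sets $\Omega,\Omega'$ are determined by $\mathsf B$ together with at most $K$ rows and $K$ columns of $\mathsf A$. Condition on these, and write $\mathsf A=\mathsf A^0+\mathsf A^1$, where $\mathsf A^0$ is the conditional mean.

The Gaussian array $\mathsf A^0$ has covariance of rank at most $2Kn$ and norm at most $C^2$. So $\|\mathsf A^0\|_F\le C\sqrt{Kn}$ with probability at least $1-e^{-n}$. By (P1), its contribution is $o(n^2)$.

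The contribution of $\mathsf A^1$ is the quadratic form in $\Pi$ with matrix
$$\mathcal M=\sum_{i,a}\mathsf A^1_{ia}\,e_ie_a^\top\otimes\Theta_{ia},\qquad\Theta_{ia}(j,b)=\mathbf 1_\Omega(i,j)\,\mathsf B_{jb}\,\lambda_{ab}\mathbf 1_{\Omega'}(a,b).$$
Here $\|\Theta_{ia}\|\le\vartheta$. Adding an independent Gaussian array turns $\mathsf A^1$ into $CG$, where $G$ has i.i.d. standard normal entries. By Jensen's inequality and the nonnegativity of all moments of $G$,
$$\mathbb E\operatorname{tr}(\mathcal M\mathcal M^\top)^n\le n(C\vartheta)^{2n}\,\mathbb E\operatorname{tr}(GG^\top)^n\le(C\vartheta\sqrt n)^{2n}.$$
Thus $\|\mathcal M\|\le C\vartheta\sqrt n$ with probability at least $1-e^{-n}$.

Take a union bound over the $n^{4K}$ pairs $(\alpha,\alpha')$ and use (P2). At level $2K+3$ we obtain
$$|\widetilde{\mathbb E}F|\le\big(8K^{-1/4}+C\sqrt{\eta\log(e/\eta)}+o(1)\big)n^2 .$$
This is at most $\delta n^2$ for large $K$. ∎

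### B.3 Proof of Corollary 3.5

The rounding step uses only signs. So it suffices to construct $\bar A$ satisfying (2.4), and likewise $\bar B$. Let $\hat x_i=x_i/\|x_i\|$, and put
$$c_d=\sqrt d\,\mathbb E|\langle\hat x_1,\hat x_2\rangle|\to\sqrt{2/\pi},\qquad M_{ij}=c_d\sqrt d\,\langle\hat x_i,\hat x_j\rangle .$$
Then $M$ has rank at most $d$, and w.h.p. $\|M/c_d-A\|_F=o(n)$.

Let $R$ be the off-diagonal part of $\operatorname{sgn}A-M$. Its kernel has $L^2$ norm at most $1$ and annihilates the spherical harmonics of degrees $0$ and $1$. All other harmonic spaces have dimension at least $d^2/2$, so its operator norm is $O(1/d)$. By (3.3), w.h.p. $d\operatorname{tr}R^4=o(n^4)$.

The observed sign matrix is $M+R+E$, where $\|E\|_F\le(2\sqrt{\epsilon_0}+o(1))n$. Let $\widehat M$ be its best rank-$d$ approximation. Then $\|\widehat M-M\|_F^2\le2\langle R+E,\widehat M-M\rangle$. Since $\widehat M-M$ has rank at most $2d$, Hölder's inequality for Schatten norms gives
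$$\|\widehat M-M\|_F\le2\|E\|_F+2(2d\operatorname{tr}R^4)^{1/4}\le(\delta^2/4+o(1))n .$$
Take $\bar A=\widehat M/c_d$. ∎

## Appendix C. Supplementary proofs in Section 4

### C.1 Proof of Lemma 4.1

*One step.* Consider a $\psi$-step from $y=(y_i)$ to $y'=(y_i')$, where $y\sim\mu^{\otimes s}$. The labels are i.i.d. uniform. Given the labels, the points are independent with laws $(1+z_i\psi)\,d\mu$.

The pair $(N,N')$ is exchangeable. Given this pair, the old and new sets of positive labels form a uniform nested pair of the prescribed sizes. Given $(z,z')$, the old and new values of a flipped point are independent draws from the laws attached to their labels. Hence $(y,y')$ is exchangeable. In particular $y'\sim\mu^{\otimes s}$, and the transition operator $R_\psi$ is a self-adjoint contraction.

Let $f\in L^2(\mu)$ be centered, and put $a=\langle f,\psi\rangle$. Then $\mathbb E[f(y_i)\mid z_i]=az_i$. With $w_i=f(y_i)-az_i$ and $w_i'=f(y_i')-az_i'$,
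$$S_f(y')-S_f(y)=\frac{2a(N'-N)}{\sqrt s}+\frac1{\sqrt s}\sum_{i\text{ flipped}}(w_i'-w_i).$$
Given $(z,z')$, the variables in the last sum are independent and centered, with variances at most $2\|f\|_2^2$. Since $\mathbb E|N'-N|\le\sqrt s$, the last term has $L^2$ norm at most $2s^{-1/4}\|f\|_2$.

By Hoeffding's inequality, $\mathbb P(N'\ne N^\dagger)\le2e^{-\log^2n}$. So replacing $N'$ by $N^\dagger$ in the first term costs at most $s^{-1/4}\|f\|_2$ in $L^2$. Finally, $\mathbb E[2(N^\dagger-N)/\sqrt s\mid y]=-S_\psi(y)$. Therefore
$$\|R_\psi S_f-S_{D_\psi f}\|_2\le3s^{-1/4}\|f\|_2,\qquad D_\psi f:=f-\langle f,\psi\rangle\psi.\tag{C.1}$$

*All steps.* Gaussian hypercontractivity gives $\|\phi_k\|_4^2\le3^t$. It follows that $\|\beta\psi_k-\phi_k\|_2\le2\cdot3^t/\beta$, and in particular $\|\psi_k\|_2^2\ge1/(2\beta^2)$. So the power $(D_{\psi_k})^T$ is within $1/n$, in operator norm, of the projection onto $\psi_k^\perp$. It is therefore within $C3^t/\beta$ of the projection onto $\phi_k^\perp$.

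The product of the latter projections annihilates every centered polynomial $f$ of degree at most $t$. By exchangeability, $\mathcal R_b$ is the product of the $MT$ operators $R_\psi$. All $R_\psi$ and $D_\psi$ are contractions, so telescoping (C.1) gives
$$\|\mathcal R_bS_f\|_2\le\big(CM3^t/\beta+3MTs^{-1/4}\big)\|f\|_2 .$$
The first term is $O(n^{-0.198\gamma})$. The second is at most $n^{0.452\gamma-1/4+o(1)}$. As $\gamma\le1/4$, their sum is at most $n^{-\gamma/6}$. ∎

### C.2 Proof of Lemma 4.2

We may assume $v\ge1$. Put $\eta=n^{-\gamma/6}$. In the $L^2$ space of a block, let $P_0$ project onto the constants. Let $P_1$ project onto the functions $S_f$ with $f$ a centered polynomial of degree at most $t$. Let $P_2=I-P_0-P_1$.

The operator $\mathcal R_b$ is a contraction that preserves constants and means. By Lemma 4.1 and the inequality $(a+b)^2\le(1+v)a^2+(1+1/v)b^2$,
$$\mathcal R_b^*\mathcal R_b\preceq\mathcal D_b:=P_0+2v\eta^2P_1+(1+1/v)P_2 .$$
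Hence $\mathcal R^*\mathcal R\preceq\bigotimes_b\mathcal D_b$.

Write $G=\sum_{\mathbf k}G_{\mathbf k}$ with $G_{\mathbf k}\in\mathcal H_{\mathbf k}$. By symmetry, these orthogonal components have equal norms. View $\mathbf k$ as a placement of the $v$ elements of $\Lambda$ in distinct rows. Let $j(\mathbf k)$ count the elements that are at most $t$ and are alone in their blocks.

Sum the components over one orbit of the within-block permutations. In an empty block, this sum lies in the range of $P_0$. In a block counted by $j$, it lies in the range of $P_1$, because it is symmetric within that block. In every other block it lies in the range of $P_2$. So it is an eigenvector of $\bigotimes_b\mathcal D_b$ with eigenvalue at most $3(2v\eta^2)^j$. Thus, for a uniformly random placement,
$$\|\mathcal RG\|_2^2\le3\,\mathbb E\big[(2v\eta^2)^j\big]\,\|G\|_2^2 .$$

Place the elements one at a time. Each lands in an occupied block with conditional probability at most $2v/\beta$. If $j<l/2$, then more than $l/2$ elements share their blocks, so at least $l/4$ of them landed in an occupied block. This has probability at most $(2v^2/\beta)^{l/4}$. Therefore
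$$\mathbb E\big[(2v\eta^2)^j\big]\le(2v\eta^2)^{l/2}+(2v^2/\beta)^{l/4}\le2\theta^l,$$
which proves the lemma. ∎
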